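# Sharp Bounds on the Number of Stocks Needed to Approximate Continuous Programming Problems with Hölder Kernels

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Continuous time programming grew out of Bellman's [5] study of bottlenecks in production. Tyndall [22] and Levinson [18] supplied a duality theory for the linear case, and Farr and Hanson [12] carried it over to concave problems of the following type:

Maximize

$$\int_0^1 \Phi(z(t))\,dt$$

subject to

$$z(t)\ge 0,\qquad \varphi(z(t),t)\le c(t)+\int_0^t K(t,s)\,\gamma(z(s))\,ds,\qquad 0\le t\le 1. \tag{1}$$

Reiland and Hanson [21] then proved existence, duality and Kuhn–Tucker theorems for their Primal Problem A, whose constraints are

$$u(t)\ge0,\qquad f(u(t),t)\le h(y(u,t),t),\qquad y(u,t)=\int_0^t g(u(s),s)\,ds\in E^p. \tag{2}$$

Their search for constraint qualifications is still being pursued; see [19]. Our concern is with the scope of (2), which they offered as a generalization of (1).

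In (2) the past acts on the future only through the $p$ components of $y$, which we call *stocks*. If $K$ is a finite sum of products $a(t)b(s)$, then (1) can be put in the form (2). For other kernels one might hope to succeed by using nonlinear $g$ and $h$, or by adjoining auxiliary activities to $z$.

In this paper we determine how far such devices can go. Accuracy is measured by the largest violation of (1) permitted by a system (2) that admits every solution of (1).

For each nonintegral $\alpha>0$ we construct a linear problem, with two activities and a positive kernel of class $C^\alpha$, for which every system satisfying the assumptions of [21] has error at least of order $p^{-\alpha-1/2}$. This holds for any number of constraints and auxiliary activities. Thus Primal Problem A does not contain Levinson's problems, even after a projection. Without auxiliary activities the error is at least of order $p^{-\alpha}$. Under the sign conditions used in the Kuhn–Tucker theorem of [21], the same is true with one auxiliary activity.

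Both orders are attained. In particular, two auxiliary activities give the error $O(p^{-\alpha-1/2})$ without violating those sign conditions. This holds for every problem (1) with a nonnegative $C^\alpha$ kernel under the assumptions of Section 2, chiefly that $\gamma$ is nondecreasing and that $z=0$ satisfies the integral constraints strictly. In the worst case, therefore, the usual procedure of replacing the kernel by one of finite rank loses the factor $p^{1/2}$.

## 2. PROBLEM V AND ITS MODELS

Decision functions are bounded and measurable, and their components are called *activities*. Constraints are to hold almost everywhere in $[0,1]$.

A *system of type A* is a system (2) satisfying the standing assumptions of [21]. The components of $-f$, $g$ and $h$ are concave and differentiable in their first arguments. The values and gradients of $g$ and $h$ at the origin are continuous in $t$. Moreover:

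- (A1) there is a $\delta>0$ such that, for $u\ge0$, every entry of $\nabla f(u,t)$ is zero or at least $\delta$, and no column vanishes;
- (A2) $\nabla h\ge0$.

The system is *positive* if in addition:

- (P1) $\nabla g(u,t)\ge0$ for $u\ge0$;
- (P2) $u=0$ is feasible.

These correspond to conditions (5)–(7), (31) and (32) of [21].

*Problem V* is a problem with constraints (1), where $z(t)\in E^n$, $K$ is an $m\times l$ matrix, and:

- (i) $\varphi$ is convex and differentiable in $z$, satisfies (A1), and $\varphi(0,t)=0$;
- (ii) $\gamma$ is concave and differentiable, is nondecreasing for $z\ge0$, and $\gamma(0)=0$;
- (iii) the components of $c$ are continuous and strictly positive;
- (iv) the entries of $K$ are nonnegative and belong to $C^\alpha([0,1]^2)$.

Here $\alpha=r+\beta$, with $r\ge0$ an integer and $0<\beta\le1$. The class $C^\alpha$ consists of the $C^r$ functions whose derivatives of order $r$ are Hölder continuous with exponent $\beta$.

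Adding the rows of (1) and applying Gronwall's inequality gives a constant $z_{\max}$ such that every feasible $z$ satisfies

$$z_1(t)+\dots+z_n(t)\le z_{\max}. \tag{3}$$

After rescaling $\gamma$ and $K$, we may assume that $0\le\gamma_j(z)\le1$ whenever $z\ge0$ satisfies (3).

**DEFINITION 1.** A system of type A in the unknown $u=(z,x)$, with $x(t)\in E^d$, is a *model* of Problem V with $d$ *auxiliary activities* and *error* at most $\epsilon$ if:

- (i) every $z$ satisfying (1) extends to a feasible $(z,x)$;
- (ii) for every feasible $(z,x)$, the function $z$ satisfies (1) with each $c_i$ replaced by $c_i+\epsilon$.

This is the notion of approximate extended formulation used by Ben-Tal and Nemirovski [6] in finite dimensions. It involves the constraints only; optimal values are considered in Section 5. Below, $C$ denotes constants that may depend on Problem V and on $\alpha$, but not on $p$.

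## 3. LOWER BOUNDS

*Problem L* is the special case of Problem V with constraints

$$0\le z_1(t)\le1,\qquad 0\le z_2(t)\le1+\int_0^tK(t,s)z_1(s)\,ds. \tag{4}$$

**THEOREM 1 (Lower Bounds).** *Let $\alpha>0$ be nonintegral. There are a strictly positive $K\in C^\alpha([0,1]^2)$ and a constant $c_0>0$ such that, for every $p\ge1$ and every model of Problem L with $p$ stocks and error at most $\epsilon$:*

*(a) $\epsilon\ge c_0p^{-\alpha-1/2}$;*

*(b) $\epsilon\ge c_0p^{-\alpha}$ if $d=0$, or if $d=1$ and (P1) holds.*

Three lemmas are needed for the proof.

**LEMMA 1.** *Let $u^\sigma$ be finitely many feasible solutions of a system of type A, and let $u^\mu=\sum\mu_\sigma u^\sigma$ be a convex combination of them. Put $Y(\mu)=\sum\mu_\sigma y(u^\sigma,\tfrac12)$. Then $u^\mu$ is feasible and $y(u^\mu,\tfrac12)\ge Y(\mu)$.*

*If $u$ is feasible and $y(u,\tfrac12)\ge Y(\mu)$, then the function $\tilde u$ equal to $u$ on $[0,\tfrac12]$ and to $u^\mu$ on $(\tfrac12,1]$ is feasible.*

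*Proof.* Concavity of $-f$ and $h$ gives

$$f(u^\mu(t),t)\le h\Big(\sum\mu_\sigma y(u^\sigma,t),t\Big).$$

By concavity of $g$, the vector $\sum\mu_\sigma y(u^\sigma,t)$ is at most $y(u^\mu,t)$ for all $t$. It is also at most $y(\tilde u,t)$ for $t>\frac12$. The assertions follow from (A2). Q.E.D.

Let $\psi_1,\dots,\psi_N$ be measurable functions with $\sum|\psi_j|\le1$ that vanish outside $[0,\frac12]$. For $\zeta$ in the cube $Q=[-1,1]^N$ define

$$\Gamma_\zeta(t)=\int_0^{1/2}K(t,s)\sum_j\zeta_j\psi_j(s)\,ds,\qquad \tfrac12\le t\le1.$$

**LEMMA 2.** *Suppose that Problem L has a model with $p$ stocks and error at most $\epsilon$.*

*(a) There is a $\zeta\in Q$, with at least $N-p$ coordinates equal to $\pm1$, such that $\|\Gamma_\zeta\|_\infty\le\epsilon$.*

*(b) If $d=0$, or if $d=1$ and (P1) holds, there is a $p\times N$ matrix $U$ such that $\|\Gamma_\zeta\|_\infty\le2\epsilon$ for all $\zeta\in Q$ with $U\zeta=0$.*

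*Proof.* The functions

$$z_1^\zeta=\tfrac12\Big(1+\sum_j\zeta_j\psi_j\Big),\qquad z_2^\zeta(t)=1+\int_0^tK(t,s)z_1^\zeta(s)\,ds$$

satisfy (4) and depend affinely on $\zeta$. For each vertex $\sigma$ of $Q$ choose a feasible extension $u^\sigma=(z^\sigma,x^\sigma)$. If $\mu$ is a probability vector on the vertices with barycenter $\zeta$, then $u^\mu$ has the form $(z^\zeta,x^\mu)$.

Suppose that $u$ is a feasible extension of $z^{\zeta'}$ and that $y(u,\frac12)\ge Y(\mu)$. The function $\tilde u$ of Lemma 1 has first component $z_1^{\zeta'}$ throughout $[0,1]$, and second component $z_2^\zeta$ on $(\frac12,1]$. Definition 1(ii) and the continuity of $K$ give

$$\tfrac12\big(\Gamma_\zeta(t)-\Gamma_{\zeta'}(t)\big)\le\epsilon,\qquad \tfrac12\le t\le1. \tag{5}$$

(a) Let $\mu(\zeta)$ be the product distribution on the vertices with barycenter $\zeta$. We parametrize step functions by a sphere, as in the Hobby–Rice theorem [15]. Given a unit vector $\omega\in E^{p+1}$, divide $[0,N]$ into consecutive intervals of lengths $N\omega_i^2$, and take the function equal to $\operatorname{sgn}\omega_i$ on the $i$th interval. Let $\zeta_j(\omega)$ be its integral over $[j-1,j]$.

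The map $\omega\mapsto\zeta(\omega)$ is continuous and odd, and at most $p$ coordinates of $\zeta(\omega)$ differ from $\pm1$. Apply the Borsuk–Ulam theorem to $\omega\mapsto Y(\mu(\zeta(\omega)))\in E^p$. It yields such a $\zeta$ with $Y(\mu(\zeta))=Y(\mu(-\zeta))$. Hence (5) applies with $\mu=\mu(\zeta)$ and $u=u^{\mu(-\zeta)}$, and gives $\Gamma_\zeta\le\epsilon$. Interchanging $\zeta$ and $-\zeta$ gives $-\Gamma_\zeta\le\epsilon$.

(b) The probability vectors with barycenter $0$ form a polytope, with vertices $\mu^1,\dots,\mu^k$, say. If $d=0$, put $u^*=z^0$. If $d=1$, put $u^*=(z^0,\max_i x^{\mu^i})$.

In the second case (P1) gives $y(u^*,t)\ge y(u^{\mu^i},t)$ for every $i$. Since $u^*(t)$ equals one of the $u^{\mu^i}(t)$ at each $t$, it follows from (A2) that $u^*$ is feasible. In both cases, Lemma 1 shows that $y^*=y(u^*,\frac12)$ satisfies $y^*\ge Y(\mu)$ for every $\mu$ with barycenter $0$.

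For $j=1,\dots,p$ the function

$$\zeta\mapsto\max\{Y_j(\mu):\mu\text{ has barycenter }\zeta\}$$

is finite and concave on $Q$, and is at most $y_j^*$ at $0$. Take a supergradient at $0$ as the $j$th row of $U$. Then $Y(\mu)\le y^*+U\zeta$ whenever $\mu$ has barycenter $\zeta$. If $U\zeta=0$, we may therefore apply (5), with $u=u^*$ and $\zeta'=0$, to both $\zeta$ and $-\zeta$. Q.E.D.

The next lemma is a known consequence of the counting of sign patterns, as in Alon, Frankl and Rödl [2].

**LEMMA 3.** *For every $N$ there is an $N\times N$ matrix $S$ with entries $\pm1$ such that $\sum_{i,j}|S_{ij}-R_{ij}|\ge N^2/4$ for every real matrix $R$ of rank at most $N/200$.*

*Proof.* Let $k=\lfloor N/200\rfloor$. The case $k=0$ is trivial. Warren's theorem [23] states that $a$ polynomials of degree at most two in $b\le a$ real variables have at most $(8ea/b)^b$ sign patterns without zeros. The entries of a product of an $N\times k$ and a $k\times N$ matrix therefore have at most

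$$(4eN/k)^{2Nk}\le(800e)^{N^2/100}<e^{N^2/8}$$

such patterns.

By Hoeffding's inequality, a random sign matrix differs from a given pattern in fewer than $N^2/4$ places with probability at most $e^{-N^2/8}$. Hence some $S$ differs from each of these patterns in at least $N^2/4$ places. This proves the assertion when $R$ has no zero entry. The general case follows by perturbing the two factors of $R$. Q.E.D.

*Proof of Theorem 1.* By [10] there is a compactly supported $\psi\in C^{r+1}$, with $\int\psi=0$ and $\|\psi\|_\infty=1$, such that the functions $\psi(2^is-j)$, with $i$ and $j$ integers, are mutually orthogonal. We may assume that $\psi$ vanishes outside $[0,L]$, where $L$ is a power of two. For $N=1,2,4,\dots$ put

$$\psi_{N,j}(s)=\psi\big(4LNs-L(j-1)\big),\qquad 1\le j\le4N.$$

This function vanishes outside $[(j-1)/(4N),\,j/(4N)]$.

Let $A^N$ be the $2N\times N$ matrix whose rows are those of a Hadamard matrix $H$ of order $N$, followed by those of the matrix $S$ of Lemma 3. Define

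$$K(t,s)=1+\sum_{N=1,2,4,\dots}N^{-\alpha}\Big(1+\sum_{i=1}^{2N}\sum_{j=1}^NA^N_{ij}\,\psi_{N,2N+i}(t)\,\psi_{N,j}(s)\Big). \tag{6}$$

At each point at most one term of the inner double sum is nonzero. Hence $K\ge1$, and the derivatives of order $k\le r+1$ of the term with index $N$ are bounded by $CN^{k-\alpha}$. Thus $K\in C^r$. Over a distance $\eta$, its derivatives of order $r$ change by at most

$$C\sum_NN^{-\beta}\min(1,N\eta)\le C\eta^\beta,$$

since $0<\beta<1$. So $K\in C^\alpha$.

Fix $N$, and take $\psi_j=\psi_{N,j}$, $1\le j\le N$, in Lemma 2. Orthogonality and $\int\psi=0$ give

$$\|\Gamma_\zeta\|_\infty=\kappa N^{-\alpha-1}\|A^N\zeta\|_\infty,\qquad \kappa=\frac1{4L}\int\psi^2. \tag{7}$$

For (a), choose $2p\le N<4p$. The vector $\zeta$ of Lemma 2(a) satisfies

$$\|H\zeta\|_\infty\ge N^{-1/2}\|H\zeta\|_2=\|\zeta\|_2\ge(N/2)^{1/2}.$$

Hence $\epsilon\ge2^{-1/2}\kappa N^{-\alpha-1/2}$ by (7).

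For (b), choose $200p\le N<400p$, and let $U$ be as in Lemma 2(b). By Lemma 3, some row $S_i$ has $\ell_1$ distance at least $N/4$ from the row space of $U$. By duality this distance equals $\max\{S_i\zeta:\zeta\in Q,\ U\zeta=0\}$. Hence $2\epsilon\ge\kappa N^{-\alpha}/4$ by (7). Q.E.D.

## 4. UPPER BOUNDS

**THEOREM 2 (Upper Bounds).** *For every $\alpha>0$ and $p\ge1$, Problem V has the following models, each with at most $p$ stocks and at most $m+4$ constraints other than nonnegativity:*

*(a) a positive model with $d\le2$ and error at most $Cp^{-\alpha-1/2}$;*

*(b) a model satisfying (P2), with $d\le1$ and error at most $Cp^{-\alpha-1/2}$;*

*(c) if all entries of $K$ are strictly positive, a positive model with $d=0$ and error at most $Cp^{-\alpha}$.*

*If $\varphi$ and $\gamma$ are linear, so are the constraints of these models.*

The idea for (a) is to summarize the future yield of each dyadic period of the past by a short list of numbers. When two periods are joined, the auxiliary activities choose a new list. The decision maker is then charged for the largest amount by which the new list overstates the old ones. Lemmas 4 and 5 show that good short lists exist, and Lemma 6 does the accounting with nonnegative coefficients.

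For a finite family $\mathcal B=(b_j)$ of vectors or bounded functions, put

$$Z(\mathcal B)=\Big\{\sum\theta_jb_j:0\le\theta_j\le1\Big\},\qquad \|\mathcal B\|=\sum\|b_j\|_\infty.$$

Distances to $Z(\mathcal B)$ are taken in the supremum norm. The first lemma is the width estimate of Carl and Pajor [9], supplemented by a bound on the size of the generators.

**LEMMA 4.** *Let $k=(k_1,\dots,k_N)$ be measurable on an interval $J$, with $|k_i|\le1$, and let $q\ge1$ be an integer. There is a family $\mathcal B$ of at most $2q$ vectors in $E^N$ such that $\|\mathcal B\|\le C|J|(\log2Nq)^{1/2}$ and*

$$\operatorname{dist}\Big(\int_Jk(s)v(s)\,ds,\ Z(\mathcal B)\Big)\le C|J|\Big(\frac{\log(e+N/q)}{q}\Big)^{1/2}$$

*for every measurable $v:J\to[0,1]$. Here $C$ is absolute.*

*Proof.* We may take $|J|=1$. Put $\lambda=\log(e+N/q)$ and $\rho=A(\lambda/q)^{1/2}$, where $A\ge1$ is an absolute constant chosen below. If $\rho\ge1$ the empty family suffices, so let $\rho<1$.

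Let $\Omega$ be the convex hull of the $\pm k_i$ in $L^2(J)$, and let $\Omega_\rho=\{\phi\in\Omega:\|\phi\|_2\le\rho\}$. Let $G,G_1,\dots,G_q$ be independent standard Gaussian vectors in the span of $\Omega$. Since $\Omega$ is the convex hull of $2N$ points of the unit ball, [4, Proposition 1] gives

$$w:=\mathbb E\sup_{\phi\in\Omega_\rho}\langle G,\phi\rangle\le4\max\{1,\log(8eN\rho^2)\}^{1/2}.$$

As $N\rho^2\le A^2e^{2\lambda}$, it follows that $w\le4\lambda^{1/2}(2+\log(8eA^2))^{1/2}$.

Let $\varepsilon_j$ be independent random signs. The symmetrization and contraction inequalities [17, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{\Omega_\rho}\Big|\frac1q\sum_j|\langle G_j,\phi\rangle|-\sqrt{\tfrac2\pi}\,\|\phi\|_2\Big|\le4\,\mathbb E\sup_{\Omega_\rho}\Big|\frac1q\sum_j\varepsilon_j\langle G_j,\phi\rangle\Big|=\frac{4w}{\sqrt q}.$$

Choose $A$ so that the last quantity is at most $\rho/12$. We also have $\mathbb E\max_{i,j}|\langle G_j,k_i\rangle|\le(2\log2Nq)^{1/2}$. By Markov's inequality the $G_j$ can be fixed so that the supremum on the left is at most $\rho/4$ and this maximum is at most $3(2\log2Nq)^{1/2}$.

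Now $\|\phi\|_2\le\frac2q\sum|\langle G_j,\phi\rangle|$ for every $\phi\in\Omega$ of norm $\rho$. By homogeneity the same holds for every $\phi\in\Omega$ of larger norm. Therefore

$$\int_J\phi v\le\|\phi\|_2\le\frac2q\sum_j|\langle G_j,\phi\rangle|+\rho,\qquad \phi\in\Omega. \tag{8}$$

Let $\mathcal B$ consist of the vectors $\pm\frac2q(\langle G_j,k_i\rangle)_{i\le N}$. It has the required size. If $\|a\|_1\le1$, then (8) with $\phi=\sum a_ik_i$ says that $a'\int_Jkv$ exceeds the support function of $Z(\mathcal B)$ at $a$ by at most $\rho$. By the separation theorem, the distance is at most $\rho$. Q.E.D.

In the next two lemmas $K$ is a single entry of the kernel and $p$ is a large power of two. Put $\alpha'=\min(\alpha,1)$, and let $M=2^D$ be the least power of two with

$$M^{-\alpha'}\le p^{-\alpha-1/2}. \tag{9}$$

Then $M\ge p$ and $D\le C\log p$. We take $p$ so large that $D^2\le p$. Write $t_k=k/M$ and $I_k=[t_{k-1},t_k)$, and set

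$$K^0(t,s)=K(t,\lfloor ps\rfloor/p),\qquad K^1=K-K^0.$$

Then $K^0\ge0$ and $|K^1|\le Cp^{-\alpha'}$.

**LEMMA 5.** *Let $J\subset[0,1)$ be a dyadic interval of length $2^{-i}$, where $0\le i<D$. There is a family $\mathcal B_J$ of at most $Cp/(i+1)^2$ bounded functions on $[0,1]$, with*

$$\|\mathcal B_J\|\le C|J|p^{-\alpha'}(\log p)^{1/2},$$

*such that for every measurable $v:J\to[0,1]$ the function $\int_JK^1(\cdot,s)v(s)\,ds$ lies within*

$$e_J=C|J|\,2^{-i\alpha}(i+1)^{2\alpha+3/2}\,p^{-\alpha-1/2}$$

*of $Z(\mathcal B_J)$.*

*Proof.* Let $P_\nu$ denote interpolation by polynomials of degree $r$ on each of $\nu$ equal cells of $[0,1]$, at $r+1$ interior nodes with fixed relative positions. These operators are uniformly bounded in the supremum norm, and $\|F-P_\nu F\|_\infty\le C\nu^{-\alpha}\|F\|_{C^\alpha}$.

Let $q$ be the least power of two with $q\ge4p/(i+1)^2$, and put $\nu=2^iq$. Then $q\le8p/(i+1)^2$, and $\nu$ is a multiple of $p$. Thus $P_\nu$, applied in the variable $s$, reproduces $K^0$. Hence

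$$K^1=P_\nu K^1+R,\qquad R=K-P_\nu K.$$

The integral over $J$ of $P_\nu K^1$ against $v$ is a linear combination of the functions $K^1(\cdot,s_j)$, where $s_j$ runs over the $(r+1)q$ nodes in $J$. Its coefficients are at most $C/\nu$ in absolute value. It is therefore represented exactly by the generators $\pm(C/\nu)K^1(\cdot,s_j)$, whose norms sum to at most $C|J|p^{-\alpha'}$.

The remainder satisfies $|R|\le C\nu^{-\alpha}$. Also $\|R(\cdot,s)\|_{C^\alpha}\le C$, because $R(\cdot,s)$ is a combination of $r+2$ functions $K(\cdot,s')$ with bounded coefficients. Now interpolate in the variable $t$, and put

$$R_0=P_\nu R,\qquad R_j=(P_{2^j\nu}-P_{2^{j-1}\nu})R\quad(j\ge1).$$

Then $|R_j|\le C(2^j\nu)^{-\alpha}$. Let $j_0$ be the least integer with $2^{-j_0\alpha}\le q^{-1/2}$. Replacing $R$ by $R_0+\dots+R_{j_0}$ changes its integral against $v$ by at most $C|J|\nu^{-\alpha}q^{-1/2}$.

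As a function of $t$, $R_j$ is the interpolant of its values at $N_j=(r+1)2^{i+j}q$ nodes. Apply Lemma 4 to these $N_j$ functions of $s$, suitably scaled, with $q_j=\lceil q/(j+1)^2\rceil$. Interpolate the resulting vectors and add them to the family.

The number of generators added for $j\le j_0$ is at most $Cq$. Their norms sum to at most $C|J|\nu^{-\alpha}(\log p)^{1/2}$, since $i+j_0\le C\log p$. Finally $\log(e+N_j/q_j)\le C(i+j+1)$, so the total error is at most

$$C|J|\nu^{-\alpha}q^{-1/2}\sum_{j\ge0}2^{-j\alpha}(j+1)(i+j+1)^{1/2}\le C|J|\,2^{-i\alpha}q^{-\alpha-1/2}(i+1)^{1/2}.$$

The choice of $q$ gives the stated bound. Q.E.D.

**DEFINITION 2.** A *ledger* is a fixed sequence of operations, arranged in rounds $k=1,\dots,M-2$, which create and use real variables called *entries*. Round $k$ consists of:

- (i) an *input*, which creates an entry $v_k\in[0,1]$;
- (ii) finitely many *steps*, each creating two entries subject to

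$$\theta\ge0,\quad\theta'\ge0,\quad\theta+\theta'\le1,\quad\theta\le\ell_1,\quad\theta\le\ell_2, \tag{10}$$

  where $\ell_1$ and $\ell_2$ are affine functions of earlier entries, with nonnegative coefficients and constant terms;
- (iii) an *output* $O_k$, which is an affine function of earlier entries, with nonnegative coefficients and an arbitrary constant term.

A *run* is an assignment of values satisfying these restrictions. An entry is *open* from the operation that creates it through the last one in which it occurs. The *width* is the largest number of entries open at one operation.

**LEMMA 6.** *Put $V_k=\sum_{j\le k}v_j\int_{I_j}K(t_k,s)\,ds$. For large $p$ there is a ledger of width at most $Cp$ such that:*

*(a) $O_k\le V_k$ for all $k$ in every run;*

*(b) for any inputs there is a run with $\theta+\theta'=1$ in every step and $O_k\ge V_k-Cp^{-\alpha-1/2}$ for all $k$;*

*(c) the constant term of each $O_k$ is at least $-Cp^{-\alpha'}(\log p)^{3/2}$.*

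*Proof.* For $J=I_k$, let $\mathcal B_J$ consist of the single function $\int_JK^1(\cdot,s)\,ds$, and put $e_J=0$. Summing over the dyadic intervals of length at least $1/M$, we obtain from Lemma 5

$$\sum_Je_J\le Cp^{-\alpha-1/2},\qquad B:=\sum_J\|\mathcal B_J\|\le Cp^{-\alpha'}(\log p)^{3/2}. \tag{11}$$

Take $p$ so large that $4B\le1$.

Each generator $b\in\mathcal B_J$ will have its own pair of entries $(\theta_b,\theta_b')$. Write $\xi_J=\sum_{b\in\mathcal B_J}\theta_bb$. If $|J|>1/M$ and $J$ has halves $J'$ and $J''$, put

$$\Delta_J=\xi_{J'}+\xi_{J''}-\xi_J,\qquad \omega_J=\|\mathcal B_{J'}\|+\|\mathcal B_{J''}\|+\|\mathcal B_J\|.$$

Thus $|\Delta_J|\le\omega_J$ and $\sum\omega_J\le2B$.

For a linear form in the $\theta_b$ define

$$\Big[\sum a_b\theta_b\Big]=\sum\big(a_b^+\theta_b+a_b^-(\theta_b'-1)\big),\qquad a^\pm=\max(\pm a,0).$$

This expression has nonnegative coefficients and constant term $-\sum a_b^-$. It never exceeds $\sum a_b\theta_b$, and equals it when every $\theta_b+\theta_b'=1$.

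The ledger maintains totals $T_0,\dots,T_{p-1}$ and a balance $\Pi$, each initially the constant $0$. In each step below, the named entry plays the part of $\theta$ in (10), and an unspecified $\ell_1$ or $\ell_2$ is the constant $1$. Round $k$ proceeds as follows.

1. Create the pair belonging to $I_k$, subject to $\theta_k\le v_k$.
2. With $i=\lfloor pt_{k-1}\rfloor$, create an entry bounded by $T_i+\theta_k/M$. It becomes the new $T_i$.
3. Treat the dyadic intervals $J$ with $|J|>1/M$ and right endpoint $t_k$ in order of increasing length. For each, first create the pairs belonging to $\mathcal B_J$. Then create $\Pi_1,\dots,\Pi_M$ subject to
$$\Pi_j\le\Pi+[\Delta_J(t_j)]+\omega_J,\qquad \Pi_j\le\Pi_{j-1}\quad(j>1). \tag{12}$$
The entry $\Pi_M$ becomes the new $\Pi$.

The constant terms in (12) are nonnegative, as Definition 2 requires.

Let $\mathcal M_k$ be the set of maximal dyadic intervals in $[0,t_k)$. Let $\mathcal N_k$ be the set of all dyadic intervals in $[0,t_k)$ longer than $1/M$. The output is

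$$O_k=\sum_iK(t_k,i/p)\,T_i+\sum_{J\in\mathcal M_k}[\xi_J(t_k)]+\Pi-\sum_{J\in\mathcal N_k}\omega_J.$$

Its constant term is at least $-3B$, which proves (c).

The pairs belonging to an interval are not used after its parent has been treated. Thus at most two intervals of each length have open pairs. Apart from these, only the totals and a bounded number of other entries are open. The width is therefore at most $Cp+C\sum_ip/(i+1)^2\le Cp$.

For (a), use the telescoping identity

$$\sum_{J\in\mathcal M_k}\xi_J+\sum_{J\in\mathcal N_k}\Delta_J=\sum_{j\le k}\theta_j\int_{I_j}K^1(\cdot,s)\,ds. \tag{13}$$

By (12), at the end of round $k$ we have $\Pi-\sum_{\mathcal N_k}\omega_J\le\sum_{\mathcal N_k}\Delta_J(t_k)$. Since $K\ge0$, it follows that

$$O_k\le\sum_{j\le k}\theta_j\int_{I_j}(K^0+K^1)(t_k,s)\,ds\le V_k.$$

For (b), let $v(s)=v_j$ on $I_j$. Take $\theta'=1-\theta$ throughout, take $\theta_k=v_k$, and give each total its upper bound, which is at most $1$. By Lemma 5, choose $\xi_J$ within $e_J$ of $\int_JK^1(\cdot,s)v(s)\,ds$. Then

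$$\|\Delta_J\|_\infty\le e_J+e_{J'}+e_{J''}.$$

Give each $\Pi_j$ the largest value allowed by (12). This value lies in $[\Pi,\Pi+2\omega_J]$, hence by induction in $[0,4B]\subset[0,1]$. We have therefore defined a run. By (13),

$$O_k=V_k-\sum_{J\in\mathcal N_k}\Big(\Delta_J(t_k)-\min_j\Delta_J(t_j)\Big)\ge V_k-4\sum_Je_J,$$

and (11) completes the proof. Q.E.D.

*Proof of Theorem 2.* It suffices to construct models with $Cp$ stocks when $p$ is a large power of two. The finitely many remaining cases are covered by replacing the integral in (1) by a large constant.

(a) Take one ledger from Lemma 6 for each entry $K_{ij}$, and denote its outputs by $O_k^{ij}$. We carry out all the ledgers with two auxiliary activities $x_1$ and $x_2$.

*The timetable.* Choose continuous functions $\chi_k$, vanishing outside $I_k$, with $0\le\chi_k\le M$ and $\int\chi_k\ge1-1/M$. The inputs of the ledger for $K_{ij}$ will be

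$$v_k=\int\chi_k(s)\gamma_j(z(s))\,ds. \tag{14}$$

Divide $I_{k+1}$ into consecutive slots, one for each step of round $k$ of each ledger, preserving the order within each ledger. For each step $\sigma$ choose a continuous function $\pi_\sigma\ge0$ that vanishes outside its slot and is not identically zero. The entries created by $\sigma$ will be

$$\theta=\frac{\int\pi_\sigma x_1}{\int\pi_\sigma^2},\qquad \theta'=\frac{\int\pi_\sigma x_2}{\int\pi_\sigma^2}. \tag{15}$$

The entries occurring in its bounds $\ell_{\sigma1}$ and $\ell_{\sigma2}$ are read during this slot.

For $-2\le k\le M-2$, let $\tau_k$ be the piecewise linear function equal to $1$ at $t_{k+2}$ and to $0$ at the other grid points. These functions sum to $1$ on $[0,1]$. The entries occurring in $O_k^{ij}$ are read where $\tau_k>0$, which is after round $k$ has been completed. Put $O_k^{ij}=V_k=0$ for $k\le0$.

*The stocks.* For each entry reserve the open time interval from the start of its writing until the end of its last reading. If the entry is never read, reserve its writing interval.

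Consider a ledger of width $W$ at a time in $I_{k+1}$. A reserved entry is $v_{k+1}$, or occurs in $O_{k-1}$ or $O_{k-2}$, or is open at the current or next operation of round $k$. At most $3W+1$ entries of this ledger are therefore reserved at once. Take the entries of all ledgers in order of starting time, and assign each to a stock that is currently free. Then $Cp$ stocks suffice, and entries sharing a stock have disjoint reserved intervals.

Under (P1) these stocks cannot be emptied, so we make their old contents negligible. Let $\eta_1,\eta_2,\dots$ be the entries assigned to a stock $y_\nu$, in order of time. Let $\rho_a(u,t)$ be the normalized integrand that defines $\eta_a$ in (14) or (15). For a large $\Lambda>1$ set

$$g_\nu(u,t)=\sum_a\Lambda^a\rho_a(u,t).$$

If all entries lie in $[0,1]$, then at every time when $\eta_a$ is read,

$$\eta_a\le\Lambda^{-a}y_\nu(u,t)\le\eta_a+\frac1{\Lambda-1}. \tag{16}$$

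For an affine function $\ell$ of the entries, let $\hat\ell(y)$ be the result of replacing each entry by the corresponding $\Lambda^{-a}y_\nu$.

*The constraints.* The model consists of $(z,x)\ge0$, inequality (3), and

$$x_1+x_2\le\sum_\sigma\pi_\sigma(t),\qquad x_1\le\sum_\sigma\pi_\sigma(t)\hat\ell_{\sigma1}(y),\qquad x_1\le\sum_\sigma\pi_\sigma(t)\hat\ell_{\sigma2}(y), \tag{17}$$

$$\varphi_i(z,t)\le c_i(t)+C_1p^{-\alpha-1/2}+\sum_{j=1}^l\sum_k\tau_k(t)\hat O_k^{ij}(y),\qquad i=1,\dots,m. \tag{18}$$

The right sides are affine in $y$, with nonnegative coefficients, and are continuous in $t$. The function $g$ is concave in $u$, nondecreasing for $u\ge0$, continuous in $t$, and zero at $u=0$. The new entries of $\nabla f$ are $0$ or $1$, and no column vanishes. Hence the system is of type A and satisfies (P1). For large $p$, condition (P2) follows from Lemma 6(c) and the positivity of $c$.

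*The error.* If $z\ge0$ satisfies (3), then $v_k\in[0,1]$, and $v_k$ differs from the mean of $\gamma_j(z)$ on $I_k$ by at most $1/M$. By the Hölder continuity of $K$ and (9), the ledger for $K_{ij}$ satisfies

$$\Big|V_k-\int_0^tK_{ij}(t,s)\gamma_j(z(s))\,ds\Big|\le Cp^{-\alpha-1/2}\qquad\text{when }\tau_k(t)>0. \tag{19}$$

Let $z$ satisfy (1). Take the runs of Lemma 6(b) for the inputs (14), and put $x(t)=\sum_\sigma\pi_\sigma(t)(\theta_\sigma,\theta'_\sigma)$. Then (15) reproduces these runs. The left inequality in (16) gives (17). Together with Lemma 6(b) and (19), it also gives (18), provided that $C_1$ is large enough. The choice of $C_1$ is independent of $p$ and $\Lambda$.

Conversely, let $(z,x)$ be feasible for the model, and define the entries by (14) and (15). They lie in $[0,1]$ by (3) and the first inequality in (17), so (16) applies. Multiply (17) by $\pi_\sigma$ and integrate. This shows that (10) holds with $\ell_1$ and $\ell_2$ increased by an amount that tends to zero as $\Lambda\to\infty$, uniformly in $(z,x)$.

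For fixed $p$ the entries range over a compact cube of finite dimension, and every limit of such approximate runs is a run. Hence Lemma 6(a) and (16) allow us to fix $\Lambda$ so large that

$$\hat O_k^{ij}(y(u,t))\le V_k+p^{-\alpha-1/2}\qquad\text{when }\tau_k(t)>0,$$

for every feasible $u$. By (18) and (19), $z$ satisfies (1) within $Cp^{-\alpha-1/2}$.

(b) In the preceding model substitute $x_2=\sum_\sigma\pi_\sigma(t)-x_1$, and replace the first inequality in (17) by $x_1\le\sum_\sigma\pi_\sigma(t)$. The result is of type A. Its feasible solutions correspond to the earlier ones with $x_1+x_2=\sum\pi_\sigma$, and these include all the extensions constructed from Lemma 6(b). The stocks are nonnegative when $(z,x_1)=0$, so (P2) still holds.

(c) Let $\tau_0,\dots,\tau_p$ now be the piecewise linear partition of unity with nodes $s_j=j/p$. For each entry $K$ of the kernel, Taylor's formula gives

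$$K(t,s)=\sum_j\tau_j(s)\sum_{k=0}^ra_{jk}(t)(s-s_j)^k+O(p^{-\alpha}).$$

The $a_{jk}$ are continuous and uniformly bounded, and $a_{j0}\ge\min K>0$. For $k\ge1$ use the identity

$$a(s-s_j)^k=a^+\big(p^{-1}+(s-s_j)^k\big)+a^-\big(p^{-1}-(s-s_j)^k\big)-|a|p^{-1}.$$

For large $p$, the double sum becomes a combination of the nonnegative functions $\tau_j(s)$ and $\tau_j(s)(p^{-1}\pm(s-s_j)^k)$, with continuous nonnegative coefficients depending on $t$.

Take as stocks the integrals of these functions against the components of $\gamma(z(s))$. Use the approximating kernel in (1), add $Cp^{-\alpha}$ to each $c_i$, and impose (3). This is the required model. Q.E.D.

Finite-dimensional approximations of Volterra dynamics have been studied, in stochastic settings, by Abi Jaber, Miller and Pham [1], Bayer and Breneis [3], Giordano and Yurchenko-Tytarenko [13], and Possamaï and Talbi [20]. These methods expand the kernel or the state in finitely many fixed functions, and can converge rapidly for special kernels. Applied to (4), such an expansion gives a model with $d=0$. Theorems 1(b) and 2(a) show that no method of this kind has the optimal order for the kernel (6).

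The gain of half an order is familiar in the theory of widths, from Kashin [16] and from work on Hölder spaces and Hölder kernels [8, 14]. Lemma 5 follows the discretization method of that theory. There the approximation is chosen once, with the whole input available. Theorem 2 shows that the gain survives, with no logarithmic loss, when the approximation must be maintained at all times by $p$ stocks and enforced by monotone constraints. Theorem 1 shows that this takes exactly two auxiliary activities, and that concave nonlinearities give no further gain in order.

Several devices in the proofs are also borrowed. Merging along a binary tree is the method of Bentley and Saxe [7]. Carrying a number together with its complement is standard for monotone circuits. The use of Borsuk's theorem for nonlinear lower bounds follows DeVore, Howard and Micchelli [11].

Our bounds concern dimensions only. The coefficients in Theorem 2(a) and (b) are large and vary rapidly in time. We also do not assert that the models satisfy the constraint qualification of [21].

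## 5. EXAMPLE—A PLANT WITH EQUIPMENT OF MANY VINTAGES

In Problem L, let $z_1(s)$ be the rate at which equipment is installed and $z_2(t)$ the rate of production. Let $K(t,s)$ be the capacity at time $t$ of a unit installed at time $s$. A planner who wishes to use Primal Problem A must describe all the installed equipment by $p$ stocks.

An exact description may be impossible even for analytic data. Take $K(t,s)=e^{ts}$, and apply Lemma 2(a) to the indicators of $p+1$ disjoint intervals in $[0,\frac12]$. A model with error zero would give a nonzero step function whose Laplace transform vanishes on an interval. No such function exists.

For the kernel (6), with $\alpha$ nonintegral, Theorems 1 and 2 determine the infimum of the error with $p$ stocks, up to factors independent of $p$:

| Auxiliary activities allowed | All models | Positive models |
|---|---|---|
| none | $p^{-\alpha}$ | $p^{-\alpha}$ |
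| one | $p^{-\alpha-1/2}$ | $p^{-\alpha}$ |
| two, or any larger number | $p^{-\alpha-1/2}$ | $p^{-\alpha-1/2}$ |

The same orders govern the error in the optimal profit. For a given model, consider the amount by which the supremum of $\int_0^1a'(t)z(t)\,dt$ over the model exceeds its supremum over (4). Let $\Delta$ be the supremum of these amounts over all bounded measurable $a$ with $\int(|a_1|+|a_2|)\le1$. Put $\bar K=1+\|K\|_\infty$.

If the model has error at most $\epsilon$ and $(z,x)$ is feasible, then $z/(1+\epsilon)$ satisfies (4) and lies within $\bar K\epsilon$ of $z$. Hence $\Delta\le\bar K\epsilon$.

Conversely, average either upper constraint in (4) over a set of positive measure. The result is an inequality $\int a'z\le1$ with $\int(|a_1|+|a_2|)\le\bar K$, which the model can violate by at most $\bar K\Delta$. Since the set is arbitrary, the model has error at most $\bar K\Delta$.

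For instance, let $\alpha=\frac12$, and suppose that a positive model must give the optimal profit within $\epsilon$ for all these price paths. With at most one auxiliary activity, the least number of stocks is of order $\epsilon^{-2}$. With two it is of order $\epsilon^{-1}$, and further activities do not lower this order.

## REFERENCES

1. E. ABI JABER, E. MILLER, AND H. PHAM, Linear–quadratic control for a class of stochastic Volterra equations: Solvability and approximation, arXiv:1911.01900.
2. N. ALON, P. FRANKL, AND V. RÖDL, Geometrical realization of set systems and probabilistic communication complexity, *in* "26th Annual Symposium on Foundations of Computer Science," pp. 277–280, IEEE, 1985.
3. C. BAYER AND S. BRENEIS, Markovian approximations of stochastic Volterra equations with the fractional kernel, arXiv:2108.05048.
4. P. C. BELLEC, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, arXiv:1705.10696.
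5. R. BELLMAN, "Dynamic Programming," Princeton Univ. Press, Princeton, N.J., 1957.
6. A. BEN-TAL AND A. NEMIROVSKI, On polyhedral approximations of the second-order cone, *Math. Operations Res.* **26** (2001), 193–205.
7. J. L. BENTLEY AND J. B. SAXE, Decomposable searching problems I: Static-to-dynamic transformation, *J. Algorithms* **1** (1980), 301–358.
8. B. CARL, S. HEINRICH, AND T. KÜHN, $s$-Numbers of integral operators with Hölder continuous kernels over metric compacta, *J. Funct. Anal.* **81** (1988), 54–73.
9. B. CARL AND A. PAJOR, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* **94** (1988), 479–504.
10. I. DAUBECHIES, Orthonormal bases of compactly supported wavelets, *Comm. Pure Appl. Math.* **41** (1988), 909–996.
11. R. A. DEVORE, R. HOWARD, AND C. MICCHELLI, Optimal nonlinear approximation, *Manuscripta Math.* **63** (1989), 469–478.
12. W. H. FARR AND M. A. HANSON, Continuous time programming with nonlinear constraints, *J. Math. Anal. Appl.* **45** (1974), 96–115.
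13. M. GIORDANO AND A. YURCHENKO-TYTARENKO, Optimal control in linear stochastic advertising models with memory, arXiv:2106.11604.
14. S. HEINRICH AND T. KÜHN, Embedding maps between Hölder spaces over metric compacta and eigenvalues of integral operators, *Indag. Math.* **47** (1985), 47–62.
15. C. R. HOBBY AND J. R. RICE, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* **16** (1965), 665–670.
16. B. S. KASHIN, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR-Izv.* **11** (1977), 317–333.
17. M. LEDOUX AND M. TALAGRAND, "Probability in Banach Spaces," Springer, Berlin, 1991.
18. N. LEVINSON, A class of continuous linear programming problems, *J. Math. Anal. Appl.* **16** (1966), 73–83.
19. R. B. MOREIRA, M. R. C. DO MONTE, AND V. A. DE OLIVEIRA, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898.
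20. D. POSSAMAÏ AND M. TALBI, Optimal control of Volterra integral diffusions and application to contract theory, arXiv:2511.09701.
21. T. W. REILAND AND M. A. HANSON, Generalized Kuhn–Tucker conditions and duality for continuous nonlinear programming problems, *J. Math. Anal. Appl.* **74** (1980), 578–598.
22. W. F. TYNDALL, A duality theorem for a class of continuous linear programming problems, *SIAM J. Appl. Math.* **13** (1965), 644–666.
23. H. E. WARREN, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968), 167–178.
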